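# Non-Monotonic S4F Standpoint LTL Is 2ExpSpace-Complete, with a Trichotomy for Its Rule Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotonic S4F standpoint logic lets several viewpoints draw default conclusions over a shared propositional vocabulary. We study it over linear temporal logic (LTL) on the natural numbers, where a default may apply at infinitely many time points. We show that minimal-model reasoning is decidable and 2ExpSpace-complete. For standpoint default logic it is ExpSpace-complete, and thus no harder than monotonic standpoint LTL. If conclusions of defaults may also combine commitments by Boolean functions from a fixed finite set, one of these two complexities always results, and we determine which. Strong equivalence coincides with monotonic equivalence and is ExpSpace-complete. Uniform equivalence, where the added facts may use fresh atoms, is ExpSpace-complete for standpoint default logic. It becomes undecidable if defaults may have disjunctive conclusions or may pass conclusions between two standpoints.

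## 1 Introduction

Standpoint logic (Gómez Álvarez and Rudolph 2021) allows parties who disagree to share a vocabulary. A formula $\Box_s\varphi$ says that $\varphi$ holds in all precisifications accepted by standpoint $s$. A statement $s\preccurlyeq u$ makes $s$ inherit the commitments of $u$.

Gorczyca and Strass (2026) gave propositional standpoint logic a non-monotonic semantics based on the modal logic S4F (Schwarz and Truszczyński 1994). Their logic contains a standpoint version of default logic (Reiter 1980), and reasoning remains on the second level of the polynomial hierarchy. So in the propositional case, neither the standpoints nor the step from default logic to all of S4F raises the complexity.

Many defaults concern time, most prominently the assumption that facts persist. Such a default has an instance at every time point, and each instance is judged against incomplete knowledge of an infinite future. The propositional decision procedure, which guesses finitely many commitments, then no longer applies. Nor can eventualities be replaced by deadlines, as the next example shows. In it, $\Box_s(\varphi:\psi/\xi)$ says that $s$ concludes $\xi$ if it has established $\varphi$ and finds $\psi$ conceivable.

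**Example 1.** Two clinics $\mathsf A$ and $\mathsf B$ sharpen a medical standpoint $\mathsf M$. A patient receives hormone therapy, which is incompatible with pregnancy. Both clinics assume by default that a therapy continues:
$$\Box_{\mathsf M}\big(\mathtt{Horm}\land\mathsf G(\mathtt{Preg}\to\neg\mathtt{Horm})\big),\qquad \mathsf G\,\Box_s(\mathtt{Horm}:\mathsf X\mathtt{Horm}/\mathsf X\mathtt{Horm})\quad(s\in\{\mathsf A,\mathsf B\}).$$
Suppose that $\mathsf B$ expects a pregnancy within two steps. Then there is one minimal model, in which $\mathsf A$ concludes $\mathsf G\,\mathtt{Horm}$ and $\mathsf B$ concludes $\mathsf{XX}\mathtt{Preg}$. Any later deadline also yields a minimal model.

With $\Box_{\mathsf B}\mathsf F\,\mathtt{Preg}$ in place of a deadline, there is none. Every finite number of applications of the default is consistent, but their limit is not.

In this work, we lift S4F standpoint logic to LTL without restricting the nesting of temporal and standpoint operators. We obtain three results, collected in Theorem 8.

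- **Reasoning is decidable and 2ExpSpace-complete.** For standpoint default logic it is ExpSpace-complete, like monotonic standpoint LTL. Hence defaults come at no additional cost, whereas full S4F is provably harder.
- **The boundary is exact.** Suppose that conclusions may also combine boxes by Boolean functions from a fixed finite set. Reasoning stays in ExpSpace if all these functions are *weakly Horn*, and is 2ExpSpace-complete otherwise.
- **For equivalence, standpoints have a cost.** Strong equivalence is ExpSpace-complete throughout. Uniform equivalence asks whether two theories agree under all added facts, possibly over fresh atoms. It is ExpSpace-complete for weakly Horn rules that each stay within one standpoint. It is undecidable if rules may connect two standpoints or have disjunctive conclusions.

**Related Work.** Standpoint LTL was introduced by Gigante, Gómez Álvarez and Lyon (2023) and shown ExpSpace-complete by Demri and Wałęga (2024). Our description of minimal models adapts the partitions of Shvarts (1990), Schwarz and Truszczyński (1993), and Gorczyca and Strass (2026). Viewing extensions as greatest closed sets of models follows Lifschitz (1990).

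The closest non-monotonic formalism is temporal equilibrium logic, which minimises the atoms of a single trace. It is ExpSpace-complete (Cabalar and Demri 2011; Bozzelli and Pearce 2015), and our general upper bound uses the same pattern of projection and complementation. Eiter and Šimkus (2009) used two-way automata for logic programs with function symbols, and found an exponential gap between normal and disjunctive programs. In our setting a model is a *set* of traces, and establishing one prerequisite is already an LTL entailment from infinitely many premises. In the logic of Engelfriet (1996), time instead indexes the stages of a reasoning process.

Strong equivalence was characterised by Truszczyński (2007) for unimodal S4F and by Cabalar and Diéguez (2014) for temporal equilibrium logic. Gorczyca and Strass left the standpoint case for future work. Uniform equivalence of answer set programs was studied by Eiter and Fink (2003), and is undecidable for programs with variables (Eiter et al. 2005).

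## 2 Background

### Linear Temporal Logic

A *trace* over a finite set $\mathcal A$ of atoms is a sequence $t\in(2^{\mathcal A})^\omega$. LTL formulas are built from atoms and $\bot$ using $\neg$, $\land$, $\mathsf X$ (next) and $\mathsf U$ (until). The operators $\mathsf F$ (eventually) and $\mathsf G$ (always) are defined as usual. A trace satisfies a formula if it does so at time $0$.

### Automata and Tilings

We describe two-way alternating parity automata on $\omega$-words as games. A move depends on the current state and letter, and changes the position by at most one. A word is accepted if the existential player wins. We use the following facts.

- **(A1)** Such an automaton with $m$ states and at most three priorities has an equivalent nondeterministic Büchi automaton with $2^{\mathrm{poly}(m)}$ states (Vardi 1998; Dax and Klaedtke 2008).
- **(A2)** A Büchi automaton with $m$ states has a complement with $2^{\mathrm{poly}(m)}$ states (Sistla, Vardi and Wolper 1987).
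- **(A3)** Every non-empty $\omega$-regular language contains an ultimately periodic word. Every $\omega$-regular language has a deterministic Muller automaton (McNaughton 1966).

The automata in (A1) and (A2) can be generated and tested for emptiness on the fly, in space polynomial in $m$ and the length of a letter.

A *tiling instance* consists of a finite set $D$, relations $H,V\subseteq D^2$, tiles $d_0,d_1\in D$ and a number $n\geq1$ in unary. A *tiling of width $L$* is a map $\{0,\dots,L-1\}\times\mathbb N\to D$ that has $d_0$ at the origin, uses $d_1$, and respects $H$ horizontally and $V$ vertically. By the usual encoding of machine configurations as rows, existence of a tiling is ExpSpace-hard for $L=2^n$ and 2ExpSpace-hard for $L=2^{2^n}$ (see van Emde Boas 1997).

## 3 Non-Monotonic S4F Standpoint LTL

**Definition 2.** Let $\mathcal S$ be a finite set of standpoint names containing the universal standpoint $*$. Formulas are given by
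$$\varphi::=\bot\mid p\mid\neg\varphi\mid\varphi\land\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\Box_s\varphi\qquad(p\in\mathcal A,\ s\in\mathcal S).$$
A *theory* is a finite set of formulas and sharpening statements $s\preccurlyeq u$. Its *hierarchy* $\sqsubseteq$ is the least preorder that contains these statements and has $*$ on top.

We call $\Box_s\varphi$ a *box* with *argument* $\varphi$, and write $\Box$ for $\Box_*$.

A *family* $E=(E_s)_{s\in\mathcal S}$ consists of sets of traces with $E_s\subseteq E_*$. We identify it with the set of *labelled traces* $(s,t)$ such that $t\in E_s$. It *respects* the hierarchy if $s\sqsubseteq u$ implies $E_s\subseteq E_u$.

**Definition 3.** A *structure* is a pair $(E,O)$ of families, the *inner* and the *outer cluster*, with all $E_s$ non-empty. Formulas are evaluated at a cluster, a trace and a time. The LTL clauses keep the cluster and the trace fixed. At time $i$, the box $\Box_s\varphi$ is true

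- in the inner cluster iff $\varphi$ is true at $(\text{inner},t,i)$ for all $t\in E_s$;
- in the outer cluster iff it is true in the inner cluster and $\varphi$ is true at $(\text{outer},t,i)$ for all $t\in O_s$.

The structure is a *model* of $T$ if both families respect the hierarchy of $T$, and in each cluster all its traces satisfy all formulas of $T$ at time $0$. A family $E$ is an *S5 model* if $(E,\emptyset)$ is a model.

### Non-Monotonic Semantics

**Definition 4.** An S5 model $E$ of $T$ is *minimal* if every model $(E,O)$ of $T$ has $O\subseteq E$. A formula is *credulously* (*sceptically*) entailed if it holds in some (every) minimal model.

These are the definitions of Gorczyca and Strass with traces in place of valuations. We have only identified precisifications of the same cluster that carry the same trace. By *reasoning* we mean any of three problems: existence of a minimal model, credulous entailment and sceptical entailment. Queries may be arbitrary formulas.

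**Definition 5.** Theories $T_1,T_2$ are *strongly equivalent* if $T_1\cup W$ and $T_2\cup W$ have the same minimal models for every theory $W$. They are *uniformly equivalent* if this holds for every finite set $W$ of *facts*, that is, boxes with LTL arguments. In both cases the *context* $W$ may use fresh atoms.

### Rule Fragments

A *test* is a formula $\Box_u\neg\Box_s\psi$, and a *guard* is a Boolean combination of tests. In either cluster, this test is true exactly when $\Box_s\psi$ is false in the inner cluster. Guards therefore depend only on $E$.

We identify an $r$-ary Boolean function $\rho$ with the set of subsets of $\{1,\dots,r\}$ on which it is true.

**Definition 6.** A *$\rho$-rule* is a formula
$$(C\land\Box_{s_1}\varphi_1\land\dots\land\Box_{s_m}\varphi_m)\to\rho(\Box_{u_1}\xi_1,\dots,\Box_{u_r}\xi_r),$$
where $C$ is a guard, $m\ge0$, and all $\varphi_j,\xi_j$ are LTL formulas. The boxes $\Box_{s_j}\varphi_j$ are its *prerequisites*. The rule is *definite* if $\rho$ is the unary identity, and *local* if all $s_j$ and $u_j$ are the same standpoint.

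For a set $\Gamma$ of Boolean functions, a *$\Gamma$-theory* consists of sharpening statements, LTL formulas, and formulas $\delta$ or $\mathsf G\delta$ where $\delta$ is a $\rho$-rule with $\rho\in\Gamma$. It is definite or local if all its rules are.

The function $\rho$ is *weakly Horn* if $a,b,b'\in\rho$ and $b,b'\subseteq a$ imply $b\cap b'\in\rho$.

A standpoint default $\Box_s(\varphi:\psi_1,\dots,\psi_k/\xi)$ is the local definite rule $(\bigwedge_j\Box_s\neg\Box_s\neg\psi_j\land\Box_s\varphi)\to\Box_s\xi$. Taking disjunction for $\rho$ gives the disjunctive defaults of Gelfond et al. (1991). Implication and exclusive or are weakly Horn, while disjunction is not.

**Lemma 7.** Fix a Boolean function $\rho$.

1. If $\rho$ is weakly Horn, every $\rho$-rule in a theory can be replaced by a constant number of definite rules of linear size without changing the models. The replacement preserves locality.
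2. Otherwise, for all LTL formulas $\theta,\theta'$, the disjunction $\Box\theta\lor\Box\theta'$ is equivalent to $\rho(\Box\xi_1,\dots,\Box\xi_r)$ for suitable LTL formulas $\xi_l$ of linear size.

**Proof.** (1) For $a\in\rho$ and $J\subseteq a$, let $\mathrm{cl}_a(J)$ be the least $b\in\rho$ with $J\subseteq b\subseteq a$. It exists because $\rho$ is weakly Horn. A set $b\subseteq a$ belongs to $\rho$ iff $\mathrm{cl}_a(J)\subseteq b$ for all $J\subseteq b$.

Write the rule as $B\to\rho(\beta_1,\dots,\beta_r)$. Using the tests $\Box\neg\beta_l$, form a guard $[a]$ saying that exactly the $\beta_l$ with $l\in a$ are true in the inner cluster. Replace the rule by

- $([a]\land B)\to\Box_s\bot$ for each $a\notin\rho$, where $s$ is a standpoint of the rule;
- $([a]\land B\land\bigwedge_{l\in J}\beta_l)\to\beta_j$ for each $a\in\rho$, $J\subseteq a$ and $j\in\mathrm{cl}_a(J)$.

A leading $\mathsf G$ is copied to each new rule. In the inner cluster, the second group always holds and the first is equivalent to the original rule.

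Suppose that the rule holds in the inner cluster at some time at which $B$ is true in the outer cluster. Then $B$ is also true in the inner cluster, so the inner truth values form some $a\in\rho$. The outer truth values form some $b\subseteq a$, and the second group says that $b\in\rho$.

(2) Take $a,b,b'\in\rho$ with $b,b'\subseteq a$ and $b\cap b'\notin\rho$. Let $\xi_l$ be $\top$ on $b\cap b'$, $\theta$ on $b\setminus b'$, $\theta'$ on $b'\setminus b$, $\theta\land\theta'$ on the rest of $a$, and $\bot$ outside $a$. The four truth assignments to $\Box\theta$ and $\Box\theta'$ then give $a$, $b$, $b'$ and $b\cap b'$. ∎

We can now state our main result. All complexity classes in the table denote completeness.

**Theorem 8.** Let $\Gamma$ be a finite set of Boolean functions that contains the identity.

| Theories | Reasoning | Strong equivalence | Uniform equivalence |
|---|---|---|---|
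| local $\Gamma$-theories, all of $\Gamma$ weakly Horn | ExpSpace | ExpSpace | ExpSpace |
| all $\Gamma$-theories, all of $\Gamma$ weakly Horn | ExpSpace | ExpSpace | undecidable |
| local or all $\Gamma$-theories, any other $\Gamma$ | 2ExpSpace | ExpSpace | undecidable |
| arbitrary theories | 2ExpSpace | ExpSpace | undecidable |

The undecidability in the second row holds with two standpoints. All other lower bounds hold with the single standpoint $*$.

By Lemma 7, it suffices to prove upper bounds for definite and for arbitrary theories, and lower bounds for definite and for disjunctive rules. Section 4 treats reasoning, and Section 5 treats equivalence.

## 4 S4F Standpoint LTL: Complexity Analysis

### Characterising Minimal Models

Fix a theory $T$ and a finite subformula-closed set $\Sigma$ containing its formulas and all atoms. Let $n$ bound the sizes of $T$, $\Sigma$ and $\mathcal S$.

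A *commitment* is a pair $(\beta,i)$ of a box $\beta\in\Sigma$ and a time $i$. A *profile* is a set $P$ of commitments, which we also read as an $\omega$-word. To evaluate a formula on a trace *under $P$*, we treat each box $\beta$ as an atom that is true at $i$ iff $(\beta,i)\in P$. The commitments true in a cluster form its profile, and truth in the cluster is truth under that profile.

A labelled trace $(s,t)$ *refutes* $(\Box_u\varphi,i)$ under $P$ if $s\sqsubseteq u$ and $\varphi$ is false on $t$ at time $i$ under $P$.

**Definition 9.** The family $M(P)$ consists of the labelled traces that, under $P$, satisfy the formulas of $T$ and refute no commitment in $P$.

- $P$ is *coherent* if every $M_s(P)$ is non-empty and every commitment outside $P$ is refuted under $P$ by a member of $M(P)$.
- $P'$ is a *weakening* of $P$ if $P'\subseteq P$ and every commitment in $P\setminus P'$ is refuted under $P'$ by a member of $M(P')$. It is *proper* if $P'\neq P$.

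**Lemma 10.**

1. Let $(E,O)$ be a model of $T$ with inner profile $P$ and outer profile $P'$. Then $E\subseteq M(P)$, $O\subseteq M(P')$, $P$ is coherent, and $P'$ is a weakening of $P$. If $O\subseteq E$, then $P'=P$.
2. If $P$ is coherent, then $M(P)$ is an S5 model of $T$ with profile $P$.
3. If $E$ is an S5 model of $T$ with profile $P$, and $P'$ is a weakening of $P$, then $(E,M(P'))$ is a model of $T$ with outer profile $P'$.

**Proof.** (1) Both clusters respect the hierarchy, so their members refute no commitment of their own profile. By Definition 3, every commitment outside $P$ is refuted in $E$. Likewise $P'\subseteq P$, and every commitment in $P\setminus P'$ is refuted in $O$.

Now let $O\subseteq E$. If the profiles agree on the boxes inside $\varphi$, then $\varphi$ has the same truth values in both clusters, and hence so does $\Box_s\varphi$. Induction gives $P'=P$.

(2) The family $M(P)$ respects the hierarchy. Suppose inductively that its profile agrees with $P$ on the boxes inside $\varphi$. Then $\Box_s\varphi$ is true at $i$ iff no member of $M(P)$ refutes $(\Box_s\varphi,i)$ under $P$. By coherence, this holds iff $(\Box_s\varphi,i)\in P$. So the profile is $P$, and the formulas of $T$ hold.

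(3) We use the same induction for the outer cluster. A commitment in $P'$ is refuted in neither cluster. A commitment outside $P$ is refuted in $E$, and one in $P\setminus P'$ is refuted in $M(P')$. ∎

**Theorem 11.** The minimal models of $T$ are exactly the families $M(P)$ where $P$ is coherent and has no proper weakening.

**Proof.** Let $E$ be minimal with profile $P$, and let $P'$ be a weakening of $P$. Lemma 10(3) and minimality give $M(P')\subseteq E$, so $P'=P$ by Lemma 10(1). As $P$ is a weakening of itself, we also get $E=M(P)$.

Conversely, let $P$ be coherent without proper weakenings. Every model $(M(P),O)$ then has outer profile $P$, and thus $O\subseteq M(P)$. ∎

### Upper Bound for Arbitrary Theories

We use the standard tableau for LTL (Vardi and Wolper 1994). A *state* consists of a standpoint, a truth assignment to $\Sigma$ that respects the Boolean connectives, and a counter that monitors the until-formulas. The set $Q$ of states has size $2^{O(n)}$.

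A *$P$-run* is a sequence of states satisfying the following local conditions:

- the standpoint is constant;
- the first state makes the formulas of $T$ true;
- boxes have the values given by $P$;
- consecutive states obey the counter update and the expansion laws of $\mathsf X$ and $\mathsf U$.

In addition, it must visit accepting states infinitely often. The $P$-runs record exactly the truth values under $P$ of the labelled traces that satisfy $T$ under $P$. We call a pair $(i,q)\in\mathbb N\times Q$ a *node*. Whether a run refutes a commitment at time $i$ can be read from its node at $i$.

A *demand* is a set of nodes at one position, and a run *meets* it by passing through one of them. Given $P$, a demand and a set of forbidden nodes, the *run game* proceeds as follows.

1. Builder picks a node of the demand.
2. Inspector picks a direction, left or right.
3. Builder extends the path in that direction, one node at a time.

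Builder must respect the local conditions and avoid forbidden nodes, and he loses if he cannot. Going left, he wins on reaching position $0$. Going right, he wins if he visits accepting states infinitely often. Clearly he has a winning strategy iff some $P$-run meets the demand and avoids the forbidden nodes.

**Lemma 12.** Two-way alternating automata with $2^{O(n)}$ states and a Büchi condition recognise the coherent profiles, and the pairs $(P,P')$ in which $P'$ is a weakening (or a proper weakening) of $P$.

**Proof.** For coherence, the universal player walks right and may stop to select a commitment outside $P$. The existential player then acts as Builder, with the demand to refute that commitment. Nodes that refute a commitment in $P$ are forbidden. At position $0$, the universal player may instead demand a state with a given standpoint.

For weakenings, we do the same with $P'$ in place of $P$, and let the universal player select only commitments in $P\setminus P'$. The conditions $P'\subseteq P$ and $P'\ne P$ need a constant number of further states. ∎

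**Theorem 13.** The profiles of the minimal models of $T$ form an $\omega$-regular language, and reasoning is in 2ExpSpace.

**Proof.** By Lemma 12 and (A1), coherence and proper weakening have Büchi automata with $2^{2^{O(n)}}$ states. Project the second automaton to $P$, complement it by (A2), and intersect it with the first. By Theorem 11, the result accepts the required language. Its states have $2^{2^{O(n)}}$ bits, and we test emptiness on the fly.

For a query $\xi$, we put $\Box\xi$ into $\Sigma$ and also check whether $(\Box\xi,0)\in P$. ∎

### Upper Bound for Definite Theories

For definite theories we can avoid the complementation. An LTL formula $\varphi\in T$ has the same models as the local definite rule $\Box\varphi$. From now on we therefore assume, in upper bounds for definite theories, that all formulas have the form $\delta$ or $\mathsf G\delta$. Their truth under $P$ does not depend on the trace. For coherent $P$, the family $M(P)$ thus consists of all labelled traces that refute no commitment in $P$.

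An *instance* is a pair $(\delta,i)$ such that $\mathsf G\delta\in T$, or $\delta\in T$ and $i=0$. Its prerequisites and conclusion are commitments at time $i$. It is *active* if its guard is true at $i$ under $P$. A family is *closed* if, whenever one of its members refutes the conclusion of an active instance, some member refutes a prerequisite of that instance.

For each ordinal $\alpha$ we define a family $\Delta_\alpha$. An active instance *fires before $\alpha$* if, for some $\beta<\alpha$, none of its prerequisites is refuted in $\Delta_\beta$. The family $\Delta_\alpha$ consists of the labelled traces that refute no conclusion of an instance firing before $\alpha$.

These families respect the hierarchy and decrease to a fixed point $\Delta$, which is closed. By induction, every closed family is contained in every $\Delta_\alpha$. So $\Delta$ is the greatest closed family.

**Lemma 14.** Let $T$ be definite and $P$ coherent. Then $M(P)$ is minimal iff no member of $\Delta$ refutes a commitment in $P$.

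**Proof.** Guards depend only on the inner cluster. Hence $(M(P),O)$ is a model iff $O$ respects the hierarchy and $M(P)\cup O$ is closed. The greatest such $O$ is $\Delta$. Thus $M(P)$ is minimal iff $\Delta\subseteq M(P)$. ∎

The *derivation game* for a commitment $c$ is the run game with the demand to refute $c$, no forbidden nodes, and one more move. Whenever Builder has picked a node, Inspector may *challenge* it with an active instance whose conclusion that node refutes. Builder must then choose a prerequisite of the instance, and the game restarts with that commitment. He loses if there is no prerequisite, and he wins all plays with infinitely many challenges.

**Lemma 15.** For definite $T$ and coherent $P$, Builder wins the derivation game for $c$ if some member of $\Delta$ refutes $c$. Otherwise Inspector wins it.

**Proof.** In the first case, Builder follows a run of such a member. If he is challenged, closedness of $\Delta$ provides a prerequisite that is refuted in $\Delta$, and he continues with it. A play with finitely many challenges ends by following one run, so he wins.

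For the second case, let the *stage* of a commitment not refuted in $\Delta$ be the least $\alpha$ such that it is not refuted in $\Delta_\alpha$. Let $c$ have stage $\alpha$. Call a node *bad* if it can be challenged with an instance whose prerequisites all have stages below $\alpha$.

A run without bad nodes describes a member of $\Delta_\alpha$, so it does not refute $c$. Hence either Builder's first node is bad, or there is a direction in which he cannot complete his path without a bad node. Inspector chooses that direction and challenges the first bad node. Each challenge lowers the stage, so there are only finitely many. After the last one, Builder gets stuck or produces a non-accepting path. ∎

**Theorem 16.** Reasoning with definite theories is in ExpSpace.

**Proof.** One two-way alternating automaton checks coherence and the query. It also lets the universal player select any commitment in $P$, for which the existential player must win the derivation game as Inspector. Her objective, finitely many challenges and finitely many accepting states, is a co-Büchi condition.

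The automaton has $2^{O(n)}$ states and three priorities. It is correct by Lemmas 14 and 15, and (A1) gives the bound. ∎

### Lower Bounds

All boxes in this subsection belong to $*$. For a list $\bar x$ of atoms, let $\mathrm{Ch}(\bar x)$ contain the default $\mathsf G(\Box\neg\Box\neg\ell\to\Box\ell)$ for each literal $\ell$ over $\bar x$. A structure satisfies $\mathrm{Ch}(\bar x)$ iff all its traces extend the same $\bar x$-word $\sigma$. The default $\mathrm{Kn}(w):=\Box\neg\Box w\to\Box\bot$ holds iff all inner traces satisfy $w$.

Fix a tiling instance. The list $\bar x$ will contain an atom for each tile and an $n$-bit counter $\bar c$, which counts time modulo $2^n$. A further list $\bar z$ of $n$ atoms is the *pointer* of a trace. We abbreviate
$$\mathit{const}(\bar z):=\bigwedge_l\mathsf G(z_l\leftrightarrow\mathsf Xz_l),\qquad \mathit{at}:=\bigwedge_l(c_l\leftrightarrow z_l),\qquad \mathit{next}(\theta):=\mathsf X(\neg\mathit{at}\ \mathsf U\ (\mathit{at}\land\theta)).$$
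For LTL formulas $\eta$ over $\bar x$ and $\theta$ over $\bar x,\bar z$, where $\eta$ includes the description of the counter, let
$$\mathrm{Base}(\eta,\theta):=\mathrm{Ch}(\bar x)\cup\{\eta\land\mathit{const}(\bar z)\land\mathsf G(\mathit{at}\to\theta),\ \ \mathsf G(\Box\neg\mathit{at}\to\Box\bot)\}.$$
Call $\sigma$ *correct* if it satisfies $\eta\land\mathsf G(\mathit{at}\to\theta)$ with every constant pointer. The last rule forces every pointer value to occur. So in each model, all traces have constant pointers and extend one correct word.

**Theorem 17.** Reasoning, strong equivalence and uniform equivalence are ExpSpace-hard for default theories with one standpoint.

**Proof.** We list a tiling of width $2^n$ row by row, with one tile per position. The formula $\eta$ describes the counter and all conditions except $V$. Let $\theta:=\bigvee_{(d,d')\in V}(d\land\mathit{next}(d'))$. The correct words are then exactly the tilings.

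If there is no tiling, $\mathrm{Base}(\eta,\theta)$ has no model. If $\sigma$ is a tiling, the set of all its extensions by a constant pointer is a minimal model. The claims follow by using the queries $\top$ and $\bot$, and by comparing with the theory $\{\bot\}$. ∎

The next proof uses saturation (Eiter and Gottlob 1995). An outer cluster selects two cells, and its traces jointly compare their exponentially long addresses.

**Theorem 18.** Reasoning is 2ExpSpace-hard for default theories with one standpoint that are extended by one formula $\mathsf G(\Box\theta\lor\Box\theta')$, where $\theta,\theta'$ are propositional.

**Proof.** A cell is now a *block* of $2^n$ positions, that is, one cycle of $\bar c$. Let $\mathit{first}$ and $\mathit{last}$ be the formulas over $\bar c$ that identify the ends of a block. We add atoms $a,e$ to $\bar x$. The values of $a$ in a block form its *address*, least significant bit first. Put $\mathit{end}:=\mathit{last}\land a\land e$. Besides describing the counter, $\eta$ says:

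- each block carries one tile, the first carries $d_0$, and some block carries $d_1$;
- the first address is $0$;
- $e$ holds at a position iff $a$ holds at all earlier positions of its block;
- at each position satisfying $\mathit{last}\land\neg\mathit{end}$, the current tile and the next one respect $H$.

Let $\theta:=\mathit{next}(a)\leftrightarrow(a\oplus e)$. In a correct word, the addresses count modulo $2^{2^n}$, and $\mathit{end}$ marks the ends of rows. Such a word is a tiling iff it has no violation of $V$.

With new atoms $w,y,v$, define $\mathit{mark}:=\mathit{first}\land(y\ \mathsf U\ (y\land\mathit{last}))$ and
$$\mathit{err}:=\mathsf F\bigvee_{(d,d')\notin V}\Big(\mathit{mark}\land d\land\big(\neg\mathit{end}\ \mathsf U\ (\mathit{end}\land\mathsf X(\neg\mathit{end}\ \mathsf U\ (\mathit{mark}\land d')))\big)\Big).$$
This says that $y$ covers two blocks in consecutive rows whose tiles are not in $V$. Let $T$ consist of $\mathrm{Base}(\eta,\theta)$, $\mathrm{Kn}(w)$ and
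$$\mathit{const}(w)\land\big(\neg w\to(\mathit{err}\land\mathit{const}(v)\land\mathsf G((y\land\mathit{at})\to(a\leftrightarrow v)))\big),\tag{1}$$
$$\mathsf G(\Box(w\lor\neg\mathit{at})\to\Box w),\tag{2}$$
$$\mathsf G(\Box(w\lor y)\lor\Box(w\lor\neg y)).\tag{3}$$

Let $E$ be a minimal model. Its traces satisfy $\mathsf Gw$ and extend a correct word $\sigma$. Suppose that two vertically adjacent blocks violate $V$. For $j<2^n$, let $t_j$ extend $\sigma$ as follows: its pointer is $j$, the atom $w$ is false, $y$ holds exactly on the two blocks, and $v$ is bit $j$ of their common address.

Take these traces as $O$. They satisfy (1), make the prerequisite of (2) false at all times, and agree on $y$. So $(E,O)$ is a model with $O\not\subseteq E$, a contradiction. Hence $\sigma$ is a tiling.

Conversely, let $\sigma$ be a tiling. Let $E$ contain all its extensions that have a constant pointer and satisfy $\mathsf Gw$. This is an S5 model. Suppose that $(E,O)$ is a model with $O\not\subseteq E$. The traces in $O\setminus E$ satisfy $\mathsf G\neg w$.

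By (3), these traces agree on $y$. By (2), they include every pointer value. Consider two blocks that witness $\mathit{err}$. By (1), a trace with pointer $j$ shows that their addresses agree in bit $j$. The blocks are therefore vertically adjacent and violate $V$, a contradiction. So $E$ is minimal. ∎

## 5 Strong and Uniform Equivalence

When comparing two theories, we consider models over every finite vocabulary that contains their atoms.

Contexts can describe $\omega$-regular sets of traces. Given finitely many such sets, use fresh atoms to annotate each trace with the runs of their deterministic Muller automata. One fact enforces this annotation, which is unique, and membership in each set becomes an LTL property. We leave the annotation implicit. For a family $Y$ of $\omega$-regular sets, we thus have a set $W(Y)$ of facts that holds in $(E,O)$ iff $E\cup O\subseteq Y$.

### Strong Equivalence

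**Lemma 19.** One can decide in ExpSpace whether all models of $T_1$ are models of $T_2$, and likewise for S5 models. Uniformly equivalent theories have the same S5 models. Satisfiable theories with the same S5 models have the same hierarchy.

**Proof.** Take a fresh atom $h$. Obtain $T_2^+$ from $T_2$ by replacing each $s\preccurlyeq u$ with its consequence $\Box_uh\to\Box_sh$.

Suppose that $T_1$ is satisfiable and that $s\not\sqsubseteq u$ in its hierarchy. Take an S5 model $E$ of $T_1$ and make $h$ true everywhere. To every $E_r$ with $s\sqsubseteq r$, add copies of the traces of $E_s$ with $h$ false. This gives an S5 model of $T_1$ that violates $\Box_uh\to\Box_sh$. The last claim follows. It also follows that we may replace $T_2$ by $T_2^+$ in both decision problems.

Let $\Sigma$ cover $T_1$ and $T_2^+$, and let $M$ refer to $T_1$. Call $(P,P')$ a *counterexample* if $P$ is coherent, $P'$ is a weakening of $P$, and some member of $M(P')$ falsifies a formula of $T_2^+$ under $P'$.

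By Lemma 10, a counterexample exists iff some model of $T_1$ violates $T_2^+$. One with $P'=P$ exists iff some S5 model does. Lemma 12 and one more run game give automata with $2^{O(n)}$ states for both sets of pairs, so (A1) yields the ExpSpace bound.

Finally, suppose that there is a counterexample $(P,P)$. By (A3) we can take $P$ ultimately periodic, so that $M(P)$ is a family of $\omega$-regular sets. It is a minimal model of $T_1\cup W(M(P))$ but no model of $T_2$. ∎

**Theorem 20.** Two theories are strongly equivalent iff they have the same models. This is decidable in ExpSpace.

**Proof.** Theories with the same models are clearly strongly equivalent. Suppose that some model of $T_1$ violates $T_2$. Take an ultimately periodic counterexample $(P,P')$, and let $\varphi\in T_2^+$ be the falsified formula. If $M(P)$ is no model of $T_2$, then the context $W(M(P))$ separates the theories.

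Otherwise $P'\neq P$. Take a fresh atom $k_\beta$ for each box $\beta\in\Sigma$, and an LTL formula $\kappa$ forcing these atoms to spell out $P$. The formula $\pi:=\bigwedge_\beta\mathsf G(\beta\leftrightarrow k_\beta)$ then says that the current cluster has profile $P$. Let
$$W:=T_1\cup\{\kappa,\ \Box\varphi\to\pi\}.$$
The family $M(P)$, with the new atoms added, is an S5 model of $T_2\cup W$. Every model $(M(P),O)$ of this theory satisfies $\Box\varphi$. So its outer profile is $P$, and $O\subseteq M(P)$. Hence $M(P)$ is minimal for $T_2\cup W$.

On the other hand, $(M(P),M(P'))$ is a model of $T_1\cup W$, since $\Box\varphi$ is false in its outer cluster. By Lemma 10(1), $M(P')\not\subseteq M(P)$. Hence $M(P)$ is not minimal for $T_1\cup W$. ∎

With valuations in place of traces, the same argument uses only propositional contexts. It thus also characterises strong equivalence in propositional S4F standpoint logic.

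### Uniform Equivalence of Local Definite Theories

Uniform equivalence quantifies over sets of traces, which an automaton cannot guess directly. We replace such a set by an ordinal ranking of instances. We then show that only exponentially many ordinals matter at each time point.

**Theorem 21.** Uniform equivalence of local definite theories is in ExpSpace.

**Proof.** By Lemma 19, we may assume that $T_1$ and $T_2$ are satisfiable and have the same S5 models and hierarchy. We identify standpoints that sharpen each other, so that $\sqsubseteq$ is a partial order. By locality, we can merge the prerequisites of each rule into exactly one.

Let $\Sigma$ cover both theories, and let coherence and $M$ refer to $T_1$. By symmetry, it suffices to decide whether, for some set $W$ of facts, a minimal model of $T_1\cup W$ is not minimal for $T_2\cup W$.

Consider a coherent $P$ and a standpoint $s$. An instance is *live* if it belongs to $s$, is active, and has its prerequisite in $P$. Its conclusion is then in $P$ as well. A trace $t$ *violates* a commitment if $(s,t)$ refutes it. A set $N$ of traces is *self-supporting for $T_j$* if, whenever it contains a violation of the conclusion of a live instance of $T_j$, it also contains a violation of the prerequisite.

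Let $E$ be an S5 model with profile $P$, and let $E+N$ result from adding $N$ to $E_s$. We record two observations.

- **(a)** If $(E,O)$ is a model of $T_j$, then $O_s\setminus E_s$ is self-supporting for $T_j$.
- **(b)** If $N$ is self-supporting for $T_j$ and $N\subseteq E_u$ for all $u\sqsupset s$, then $(E,E+N)$ is a model of $T_j$.

Both restate the semantics of the rules of $s$. For (b), note also that $E+N$ respects the hierarchy and that, by locality, the rules of other standpoints see no new traces.

Call $(P,s,N)$ *separating* if

1. $N$ is non-empty, and $N\subseteq M_u(P)$ for all $u\sqsupset s$;
2. $N$ is self-supporting for $T_2$;
3. no non-empty subset of $N$ is self-supporting for $T_1$.

*Claim 1.* If a context $W$ as above exists, there is a separating triple. Conversely, a separating triple with ultimately periodic $P$ and $\omega$-regular $N$ yields such a context.

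*Proof of Claim 1.* Let $E$ be minimal for $T_1\cup W$, with profile $P$. Let $(E,O)$ be a model of $T_2\cup W$ with $O\not\subseteq E$. Choose $s$ maximal such that $N:=O_s\setminus E_s$ is non-empty. For $u\sqsupset s$ we have $N\subseteq O_u\subseteq E_u\subseteq M_u(P)$, which gives condition 1. Condition 2 follows from (a).

If a non-empty $N'\subseteq N$ were self-supporting for $T_1$, then $(E,E+N')$ would be a model of $T_1$ by (b). It would also satisfy $W$, because $N'\subseteq O_s$. This contradicts minimality, so condition 3 holds. All three conditions survive dropping the fresh atoms of $W$.

For the converse, put $E:=M(P)$ and $W:=W(E+N)$. By (a) and condition 3, $E$ is minimal for $T_1\cup W$. By (b), $(E,E+N)$ is a model of $T_2\cup W$. Condition 3 for singletons shows that every trace in $N$ violates the conclusion of a live instance. So $N$ is disjoint from $E_s$, and $E$ is not minimal for $T_2\cup W$. △

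A *ranking* assigns ordinals to the live instances of $T_1$. A trace is *safe* if it violates the conclusion of a ranked instance $r$, and every ranked instance whose prerequisite it violates has a greater rank than $r$.

*Claim 2.* Condition 3 holds iff all traces in $N$ are safe for one ranking.

*Proof of Claim 2.* Suppose that they are safe, and let $\emptyset\ne N'\subseteq N$. Take an instance of least rank whose conclusion is violated in $N'$. By safety, its prerequisite is not violated in $N'$. So $N'$ is not self-supporting.

Conversely, start from $N_0=N$. While $N_\alpha\neq\emptyset$, condition 3 provides an instance whose conclusion is violated in $N_\alpha$ and whose prerequisite is not. Give it rank $\alpha$ and remove the traces that violate its conclusion. Take intersections at limits.

No instance is chosen twice, so the process ends with the empty set. Give all unchosen instances a rank above the others. A trace removed at step $\alpha$ belongs to every $N_\beta$ with $\beta\le\alpha$, and is therefore safe. △

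To express conditions 1 and 2, we guess the set $K$ of live instances of $T_2$ whose prerequisite is violated in $N$. A node with standpoint $s$ is *allowed* if it refutes neither a commitment in $P$ of a standpoint $u\sqsupset s$ nor the conclusion of a live instance of $T_2$ outside $K$. For each instance in $K$, there is the demand to refute its prerequisite. One more demand consists of all nodes at position $0$.

From now on, paths and runs use only allowed nodes and satisfy the local conditions of $P$-runs. By Claim 2, a separating triple provides $K$ and a ranking such that every demand is met by a safe run. Conversely, the traces of any set of safe runs that meets all demands form a set $N$ with conditions 1–3.

Fix such a ranking and an ordinal $\Omega$ above all ranks. The *threshold* of a node is the least rank of an instance whose prerequisite it refutes, or $\Omega$ if there is none. A node *offers* $\gamma+1$ if it refutes the conclusion of an instance of rank $\gamma$. A path is *$\beta$-high* if all its thresholds are at least $\beta$. Thus a run is safe iff, for some $\beta$, it is $\beta$-high and has a node offering $\beta$.

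A run is *certified* if its nodes carry ordinal labels such that

- no label exceeds the threshold of its node;
- some node offers its own label, and labels never decrease as one moves away from that node.

*Claim 3.* All demands can be met by certified runs that together use at most $5|Q|$ different labels at each position.

*Proof of Claim 3.* A *prefix* of a node $x$ is a path from position $0$ to $x$. A *tail* of $x$ is an infinite accepting path starting at $x$. We define three partial functions:

- $\lambda(x)$ is the greatest $\beta$ such that $x$ has a $\beta$-high prefix;
- $\mu^{\leftarrow}(x)$ is the least $\beta$ such that $x$ has a $\beta$-high prefix with a node offering $\beta$;
- $\mu^{\rightarrow}(x)$ is the least $\beta$ such that $x$ has a $\beta$-high tail with a node offering $\beta$.

The maximum exists because a node has finitely many prefixes. None of these values exceeds the threshold of $x$. If $\lambda(x)$ is defined and $x$ is not at position $0$, then $x$ has a predecessor with at least the same $\lambda$-value.

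Let a safe run meet a demand in $x$, being $\beta$-high with a node offering $\beta$. There are two cases.

*The offering node is $x$ or lies to its right.* Then $\mu^\rightarrow(x)\le\beta\le\lambda(x)$. We walk right from $x$ until the current node offers its own $\mu^\rightarrow$-value. Each step follows a tail that attains the current $\mu^\rightarrow$-value and has the offering node as near as possible. The pair of value and distance decreases lexicographically, so the walk ends. Label its nodes by $\mu^\rightarrow$. To the left of $x$, follow predecessors with non-decreasing $\lambda$-values and label them by $\lambda$.

*The offering node lies to the left of $x$.* Then $\mu^\leftarrow(x)\le\beta$, so $x$ has a $\mu^\leftarrow(x)$-high tail. We walk left in the same way, labelling by $\mu^\leftarrow$, until a node $z$ offers its own value. Since $\lambda(z)\geq\mu^\leftarrow(z)$, we can continue to position $0$ with $\lambda$-labels.

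In both cases we obtain a correctly labelled path from position $0$ through $x$. Its rightmost node is labelled by $\mu^\rightarrow$ or $\mu^\leftarrow$ and has a tail that is high for this label. Fix one such tail for each such node and label, and call it a *thread*. At most $2|Q|$ threads start at each position.

It remains to merge threads, for which we use breakpoints in the style of Miyano and Hayashi (1984). Moving from left to right, we maintain a set of *old* and a set of *new* threads. Threads enter as new. When two threads of the same set are at the same node, we keep one with the larger label and redirect all paths following the other to it. So labels never decrease and never exceed thresholds, and each set contains at most $|Q|$ threads.

Position $0$ is a breakpoint, and at each breakpoint all threads become old. The next breakpoint comes once every path that was following an old thread has since visited an accepting state. Between breakpoints no thread becomes old, so old threads merge only finitely often. Each of them is accepting, so the next breakpoint exists. Hence every redirected path is accepting.

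At each position, the labels come from the three functions and the two sets of threads. There are at most $5|Q|$ of them. △

We now store the ranks and labels of each position in at most $5|Q|+|T_1|$ *slots*, with a designated slot for each instance of $T_1$. An *annotation* lists edges marked $\ge$ or $>$ between slots at equal or adjacent positions. It is *well-founded* if no infinite walk uses infinitely many $>$-edges.

A run is *certified by the annotation* if there are a position $g$ and a slot $v_i$ at each position $i$ such that the following edges are present:

- $r\ge v_i$ for each live instance $r$ of $T_1$ whose prerequisite the run refutes at $i$;
- $v_i\ge v_{i+1}$ for $i<g$, and $v_{i+1}\ge v_i$ for $i\ge g$;
- $v_g>r$ for some live instance $r$ of $T_1$ whose conclusion the run refutes at $g$.

For each $s$, a two-way alternating automaton reads $P$, $K$ and an annotation. It checks that $P$ is coherent, that the annotation is well-founded, and that every demand is met by a run certified by the annotation. The second check is a universal walk with a co-Büchi condition. The third uses run games whose states also hold a slot and record whether $g$ has been passed; states are accepting only after $g$.

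The automaton has $2^{O(n)}$ states, three priorities and letters of length $2^{O(n)}$. By (A1), its emptiness can be tested in ExpSpace. If the context we are looking for exists, Claims 1–3 give an accepted word, annotated with the true order of the ordinals.

Conversely, suppose that the automaton accepts some word. Then it accepts an ultimately periodic one. Reachability by a walk with at least one $>$-edge is a well-founded relation on slots. Its rank function respects all edges, and so provides a ranking for which every run certified by the annotation is safe. The set $N$ of traces of all these runs is $\omega$-regular, and $(P,s,N)$ is separating. Claim 1 yields the context. ∎

### Undecidability

**Theorem 22.** Uniform equivalence is undecidable

1. for theories of defaults and disjunctive defaults with one standpoint, and
2. for definite theories with two standpoints.

**Proof.** We reduce from the correspondence problem of Post (1946), given by pairs $(g_1(k),g_2(k))$ of non-empty words. Let $s=*$ in case 1, and let $s$ be the second standpoint in case 2.

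An LTL formula $\eta$ over atoms $\bar x$ describes the words that consist of a non-empty finite sequence of blocks $g_1(k)g_2(k)$, followed by blanks. The atoms name $k$ and the position within the block. Every non-blank position has a letter and a *side* $d\in\{1,2\}$, expressed by a formula $\mathit{side}_d$. Such a word encodes a solution iff its two sides spell the same string.

A second LTL formula $\tau$ gives every trace exactly one *type*, which is constant over time. The types are $w$ (*ordinary*), $o$ (*token*), and $p_{d,e}$ for $d\in\{1,2\}$ and $e\in\mathbb Z_3$ (*links*). It also says that a link of type $p_{d,e}$ has exactly one position marked $\mathit{src}$, on side $d$, and exactly one marked $\mathit{tgt}$, on the other side and with the same letter.

Consider a link of type $p_{d,e}$ from $i$ to $j$ and a link of type $p_{d,e+1}$ from $i'$ to $j'$. They *cross* if $i<i'$ and $j'\le j$.

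We use a set $R$ of rules. In case 1, it contains, for all $d$ and $e$,
$$\Box(\neg o\land\neg p_{d,e}\land\neg p_{d,e+1})\to\Box\neg p_{d,e+2},$$
$$\mathsf G\big(\Box\neg o\to(\Box(p_{d,e}\to\neg\mathsf F\mathit{src})\lor\Box(p_{d,e+1}\to\mathsf{XF}\mathit{src}))\big),$$
$$\mathsf G\big(\Box\neg o\to(\Box(p_{d,e}\to\mathsf{XF}\mathit{tgt})\lor\Box(p_{d,e+1}\to\neg\mathsf{XF}\mathit{tgt}))\big).$$
In case 2, writing $p_d:=\bigvee_ep_{d,e}$, it contains, for both $d$,
$$\mathsf G\big(\Box(\neg o\land(p_d\to\mathsf F\mathit{src}))\to\Box_s\neg(p_d\land\mathit{src})\big),\tag{4}$$
$$\mathsf G\big(\Box_s(\neg o\land(p_d\to\mathsf{XF}\mathit{tgt}))\to\Box\neg(p_d\land\mathit{tgt})\big).\tag{5}$$
A link is *canonical* if it leads from the $k$-th position of one side to the $k$-th position of the other, for some $k$.

*Claim 4.* Let all traces under consideration satisfy $\tau$ and extend one $\bar x$-word, and let those of $E$ be ordinary.

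1. If links $t,t'$ cross, then $(E,O)$ satisfies $R$ for some $O$ with $O_*=\{t,t'\}$.
2. If $(E,O)$ satisfies $R$, contains no token, and all its links are canonical, then it contains no link.

*Proof of Claim 4.* Consider case 1 in the absence of tokens. The first rule says that, for each $d$, the number of types $p_{d,e}$ that occur is not one. The other two say that any links of types $p_{d,e}$ and $p_{d,e+1}$ satisfy $i<i'$ and $j'\le j$, respectively. Two distinct elements of $\mathbb Z_3$ have the form $e,e+1$ in exactly one way, and canonical links do not cross. Both items follow.

In case 2, let $t$ lead from $i$ to $j$ and $t'$ from $i'$ to $j'$, with $i<i'$ and $j'\le j$. Take $O_s=\{t'\}$. The conclusion of (4) fails only at $i'$, where $t$ falsifies the prerequisite. The conclusion of (5) fails only at $j$ and $j'$, where $t'$ falsifies the prerequisite. This proves item 1.

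For item 2, suppose that $O_*$ contains a link satisfying $p_d$. Take one with the least source $i$, and let $j$ be its target. By (4) at time $i$, all such links in $O_s$ have sources after $i$, and hence targets after $j$. Then (5) at time $j$ excludes the chosen link. △

Let $T_2$ consist of $\eta$, $\tau$, $\mathrm{Ch}(\bar x)$, $\mathrm{Kn}(w)$, $R$ and, for all $d$ and $e$,
$$\mathsf G\big(\Box_s(\mathit{side}_d\land\neg(p_{d,e}\land\mathit{src}))\to\Box\neg o\big).\tag{6}$$
Let $T_1:=T_2\cup\{\neg o\}$. We show that the theories are uniformly equivalent iff there is no solution.

Suppose that $\sigma$ encodes a solution. Let $Y_s=Y_*$ contain one ordinary trace $t_0$, one token and all canonical links. All of them extend $\sigma$, and we choose them ultimately constant. The family $E$ with $E_s=E_*=\{t_0\}$ is a minimal model of $T_1\cup W(Y)$, by Claim 4(2). But $(E,Y)$ is a model of $T_2\cup W(Y)$, because all prerequisites in $R$ and (6) are false in its outer cluster. So $E$ is not minimal for $T_2\cup W(Y)$.

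Conversely, suppose that a set $W$ of facts separates the theories. By $\mathrm{Kn}(w)$ they have the same S5 models, and $T_1$ contains $T_2$. So there are a minimal model $E$ of $T_1\cup W$ and a model $(E,O)$ of $T_2\cup W$ with $O\not\subseteq E$. The latter is no model of $T_1$, and hence contains a token. By (6), for all $d,e$ and every position on side $d$, the set $O_s$ contains a link of type $p_{d,e}$ with that source.

No two links in $O_s$ cross. Otherwise Claim 4(1) would give a non-empty $O'\subseteq O$ consisting of links such that $(E,O')$ is a model of $T_1\cup W$, contradicting minimality.

For the $k$-th position on side $d$, choose a link in $O_s$ of type $p_{d,k\bmod3}$ with that source. The targets of these links increase strictly. So the string on each side is a subsequence of the string on the other. The strings are equal, and there is a solution. ∎

Theorem 8 now follows from Lemma 7 and Theorems 13, 16–18 and 20–22.

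## 6 Discussion

We have shown that non-monotonic S4F standpoint logic remains decidable over LTL, and that time separates formalisms whose propositional complexity is the same. Standpoint defaults can be added to standpoint LTL without raising its complexity. Disjunctive conclusions cost one exponential. By the space hierarchy theorem, there is thus no polynomial-time reduction from reasoning in temporal S4F to reasoning in temporal default logic. Standpoints do not affect the complexity of reasoning, but rules between two of them make uniform equivalence undecidable.

Several questions remain for future work. Our classification covers the rules of Definition 6, and could be extended to conclusions with temporal operators outside the boxes. Theorem 21 uses fresh atoms in contexts, and we leave open the case where they are disallowed. It would also be useful to know which patterns of information flow between standpoints keep uniform equivalence decidable. Finally, we have considered only discrete linear time, and we have not addressed proof systems.
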